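# Group Chats with Unrounded Periods: The Cost of Exact Folding without Subtraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group chat is recognized by folding a timeline at a candidate period and inspecting the activity in its meetings. We ask what exact folding costs when the period is an arbitrary real number. The timeline has $T=mP$ slots, periods lie between $P$ and $2P$, meetings last one slot, and $P\ge 2m$. Partial results may be stored and combined, but not subtracted.

Up to powers of $\log m$, the smallest table that yields the minimum attendance of every schedule from $r\le m/3$ entries has size $T^2/r+T^2m/r^5$. The same lower bound holds for total attendance, and we match it when $r\ge m^{1/3}$. Any $K$ schedules, where $P^2\le K\le TP$, can be folded with $O(T\sqrt K)$ additions, which is optimal in the worst case up to a factor of $\log T$. Finally, the exact version of one pass of the fast folding algorithm needs $\Omega(T\sqrt m)$ additions. This raises the addition-only lower bound for the exact Hough transform of an $m\times 2m$ image from order $m^2\log m$ to $m^{5/2}$.

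**Categories and Subject Descriptors**

F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; H.2.8 [Database Applications]: Data Mining

**Keywords**

Periodic time series, Folding, Range searching, Lower bounds

## 1. INTRODUCTION

Communities that meet on a schedule leave a trace in the times at which their members speak. Cook, Kenthapadi and Mishra [7] used this trace to discover group chats on Twitter. Their method estimates the period of a hashtag, folds its timeline modulo that period, and counts the tweets in each possible meeting window. Their analysis also uses the attendance of the quietest and the busiest meeting.

Folding is sensitive to the period, because a small error accumulates from one meeting to the next. The remedy in [7] is to round the estimate to whole days. Whole periods are also cheap. Measure time in slots, and suppose the period is a whole number between $P$ and $2P$. Then there are only $O(P^2)$ schedules, so all their counts can be stored, however long the timeline is.

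In this paper, we ask how far the folding test extends when the period cannot be rounded. A timeline of $mP$ slots then has on the order of $P^2m^3$ distinct schedules. We could store them all, or store nothing and read up to $m$ slots for each. Since nearby schedules share most of their meetings, one might hope for a table that is both small and fast. Such tables exist if some meetings may be assigned to a neighboring slot. We show that exact answers cost polynomially more, as long as partial results are combined without subtraction.

**Contributions:** All our results concern one-slot meetings on a timeline of $T=mP$ slots, with $P\ge 2m$.

We begin with an exact folding algorithm that splits a schedule into progressions with integer steps. One such progression is useful to many unrelated periods. For $r\ge 8\sqrt m$, this gives a table of size $O(T^2/r)$ that answers every schedule from $r$ entries. Two further constructions handle smaller $r$.

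Next, we prove that every table with $r\le m/3$ has size

$$\Omega\left(\frac{T^2}{r\log m}+\frac{T^2m}{r^5}\right).$$

For minimum and maximum attendance, this determines the whole tradeoff up to logarithms, including a change of exponent at $r=m^{1/4}$. For total attendance, it determines the tradeoff when $r\ge m^{1/3}$.

Finally, we let the algorithm know its schedules in advance. We find the worst-case cost of a batch of between $P^2$ and $TP$ schedules, up to one logarithm. We also prove a lower bound of $\Omega(\sqrt m)$ additions per output for the evenly spaced trial periods between two consecutive integers. None of these bounds relies on a complexity hypothesis.

## 2. RELATED WORK

**Folding:** Algorithm 3 of [7] folds at one period in linear time. Work on string cadences [1] searches over all integer periods. For fractional periods, the standard method is Staelin's fast folding algorithm [16]; see Morello et al. [13] for a modern account. One pass handles $m$ trial periods between two consecutive integers with $O(T\log m)$ additions. Its summation paths only approximate the true meeting times.

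**Sums along digital lines:** Such a pass is essentially a Hough transform, for which Brady [3] describes a similar approximation. The closest results we know for exact lines in an image of side $m$ are Khanipov's addition-only lower bound of $\Omega(m^2\log m)$ [11] and the $O(m^{8/3})$ algorithm of Nikolaev et al. [14]. The latter bound comes from sharing short line patterns. In our setting, tabulating all patterns on each of $r$ blocks takes $O(T^2m/r^2)$ entries, which exceeds $T^2/r$ by a factor of $m/r$.

**Range searching:** We use the semigroup model of Fredman [9] and Yao [17]. The plan of measuring the queries that one stored set can help comes from Chazelle [5], who also studied batches [6]. Concentrating on points near the boundary of a range follows Brönnimann, Chazelle and Pach [4] and Arya, Mount and Xia [2]. The use of overlapping curved pieces to cover a flat range follows Fonseca and Mount [8]. These lower bounds concern random or specially constructed point sets. Our points are consecutive integers, and one set of them can lie in schedules with very different periods. The resulting exponents are different.

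**Classical tools:** Splitting by Dirichlet approximation is familiar from Roth [15]. The cubic count of digital line patterns is known [12]. The last step of Appendix C.2 is in the spirit of Jarník's bound for lattice points on convex curves [10].

## 3. PRELIMINARIES

In this section, we define schedules and the computations we allow. A timeline assigns a count $f(t)$ to each *slot* $t\in\{0,\dots,T-1\}$. Throughout, $T=mP$, where $m$ and $P$ are integers, $P\ge 2m$, and $m$ exceeds a suitable absolute constant.

DEFINITION 3.1. *A schedule is a pair $\sigma=(\tau,\varphi)$ of real numbers with $P\le\tau\le 2P$ and $-1<\varphi\le\tau-1$. The lateness of slot $t$ is $e_\sigma(t)=(t-\varphi)\bmod\tau$. The meeting set of $\sigma$ is $W(\sigma)=\{t: e_\sigma(t)<1\}$.*

Thus $W(\sigma)$ consists of those numbers $\lceil\varphi+i\tau\rceil$ that are slots. We consider two kinds of query:

1. **TOTAL:** the sum of $f$ over $W(\sigma)$. Up to normalization, this is the synchronization score of [7].
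2. **EXTREME:** the minimum, or the maximum, of $f$ over $W(\sigma)$. These are $n_{\min}$ and $n_{\max}$ in [7].

A total can be assembled from disjoint pieces. For an extreme, the pieces may overlap.

DEFINITION 3.2. *A table is a family of sets of slots, called entries. Single slots are entries free of charge. Let $M_\cup(r)$ be the least size of a table in which every meeting set is a union of at most $r$ entries. Let $M_+(r)$ be the least size when the union must be disjoint.*

DEFINITION 3.3. *A circuit is a sequence of sets, called gates, each of which is the union of two earlier gates or single slots. It computes a family of schedules if each of their meeting sets is a gate. Its size is the number of gates.*

Clearly $M_\cup(r)\le M_+(r)$. A fixed sequence of additions of counts gives a circuit: replace each intermediate value by the set of slots on which it depends. The same holds for a sequence of minima, or of maxima. Our lower bounds allow overlap, so they apply to both kinds of query.

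### 3.1 Notation

Each $t\in W(\sigma)$ equals $\varphi+i\tau+e_\sigma(t)$ for a unique integer $0\le i<m$, its *meeting number*. We often identify $t$ with the lattice point $(i,t)$. Then $W(\sigma)$ is the set of lattice points in a strip of height one above the line $\ell(i)=\varphi+i\tau$, with $0\le t\le T-1$.

A *run* of step $\Delta$ is an arithmetic progression of integers with difference $\Delta$. We write $\|x\|$ for the distance from $x$ to the nearest integer. Implied constants are absolute, and $\tilde\Theta$ also hides powers of $\log m$.

We use Dirichlet's theorem in the following form. For every real $\tau$ and integer $Q\ge1$, there are coprime integers $q,\Delta$ with $1\le q\le Q$ and $|q\tau-\Delta|\le 1/(Q+1)$. If $\tau\in[P,2P]$, then $qP\le\Delta\le 2qP$.

## 4. FOLDING AT UNROUNDED PERIODS

Our basic method is Algorithm 1. If $q\tau$ is close to an integer $\Delta$, then every $q$-th meeting follows a run of step $\Delta$ for a long time. It therefore suffices to store results for runs.

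Cut the timeline into consecutive blocks of $B\Delta$ slots, the last possibly shorter. Split each block by residue modulo $\Delta$, and call the resulting runs *$(\Delta,B)$-strands*. Each has at most $B$ slots. For fixed $\Delta$ and $B$, the strands have at most $2T$ prefixes and suffixes, and each of these takes at most one operation to compute.

---

**Algorithm 1** FOLDBYRUNS

**Input:** A timeline; an integer $1\le Q\le\sqrt m$; a sequence of schedules.
**Output:** The total or extreme attendance of each schedule.

1. For each integer $P\le\Delta\le 2PQ$, store the result for every prefix and suffix of every $(\Delta,Q)$-strand.
2. **for** each schedule $(\tau,\varphi)$ **do** steps 3–5.
3. Find $q\le Q$ and $\Delta$ with $|q\tau-\Delta|\le 1/(Q+1)$.
4. Group the meetings by meeting number modulo $q$. Split each group into maximal runs of step $\Delta$, and split these at block boundaries.
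5. Combine the stored results for the pieces.

---

### 4.1 Runs

THEOREM 4.1. *Algorithm 1 stores at most $4TPQ$ entries, using at most that many operations. It writes every meeting set as a disjoint union of at most $4m/Q$ entries. Consequently, the totals of any $K$ schedules with $P^2\le K\le TP$ can be computed with at most $12T\sqrt K$ additions.*

A search over all periods and phases at the resolution of one slot involves about $TP$ schedules. Algorithm 1 evaluates them exactly with $O(T^2/\sqrt m)$ additions, whereas direct evaluation uses on the order of $T^2$.

### 4.2 Cores and Bands

To go below $\sqrt m$ entries per query, we use runs only near the two edges of the strip. For totals, we store the interior as one piece, called a core. For extremes, we cover it by overlapping parabolic bands. A band can approach the edge of the strip at any point along its length, so it serves more schedules than a straight piece does.

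THEOREM 4.2. *Let $1\le s\le\sqrt m$ be an integer.*

*(a) There is a table of size $O(T^2(\log m)/s+T^2m/s^4)$ in which every meeting set is a disjoint union of $O(s)$ entries.*

*(b) There is a table of size $O(T^2(\log m)/s+T^2m/s^5)$ in which every meeting set is a union of $O(s\log m)$ entries.*

Both theorems are proved in Appendix A.

## 5. THEORETICAL ANALYSIS OF EXACT FOLDING

We now bound how much these constructions can be improved. We treat tables in §5.1 and batches known in advance in §5.2.

### 5.1 Fast queries need large tables

THEOREM 5.1. *For every integer $1\le r\le m/3$,*

$$M_+(r)\ \ge\ M_\cup(r)\ =\ \Omega\left(\frac{T^2}{r\log m}+\frac{T^2m}{r^5}\right).$$

COROLLARY 5.2. *We have*

$$M_\cup(r)=\tilde\Theta\left(\frac{T^2}{r}+\frac{T^2m}{r^5}\right)\quad\text{for }1\le r\le m/3,$$

$$M_+(r)=\tilde\Theta\left(\frac{T^2}{r}\right)\quad\text{for }m^{1/3}\le r\le m/3.$$

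**Note 1.** Entries may be arbitrary sets. The proof counts slots of very small lateness, which only just belong to the meeting set. An entry can cover several of them only if it is accurately aligned with the schedule. The first term comes from entries that cover two such slots. The second comes from entries that cover many which do not all lie on one line.

**Note 2.** Our lower bounds transfer to meetings of $l$ slots, provided $l$ divides $P$ and $P/l\ge 2m$. Restrict the timeline to multiples of $l$, and replace $T,P$ by $T/l,P/l$.

The proofs are in Appendix B.

### 5.2 Knowing the schedules does not remove the cost

A circuit can be tailored to its schedules, so Theorem 5.1 does not apply to it. Nevertheless, the batch bound of Theorem 4.1 is nearly optimal.

THEOREM 5.3. *For every $P^2\le K\le TP$, there is a family of at most $K$ schedules for which every circuit has size $\Omega(T\sqrt K/\log T)$.*

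This family is specially chosen. Our last result concerns the ordinary grid of one fast folding pass.

THEOREM 5.4. *Every circuit that computes the $T$ schedules $(P+b/m,\,a)$, for integers $0\le b<m$ and $0\le a<P$, has size $\Omega(T\sqrt m)$. The bound holds even if only the schedules with $a<P-m$ are required.*

**Note 3.** Write the timeline as $m$ rows of $P$ slots. The meeting sets with $a<P-m$ are the digital lines $\{(i,\,a+\lceil ib/m\rceil):0\le i<m\}$. Taking $P=2m$, summing an $m\times 2m$ image along these lines needs $\Omega(m^{5/2})$ additions.

The proofs are in Appendix C.

**Limitations:** Our lower bounds concern exact values for all the specified schedules. They do not cover subtraction, and hence do not cover Fourier methods. They also do not cover algorithms that inspect the counts and report only the best schedule. For totals with $r<m^{1/3}$, our bounds leave a gap of at most a factor of $r$, apart from logarithms. We do not know whether Theorem 5.4 is tight.

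## 6. CONCLUSIONS AND FUTURE WORK

We studied the folding test for group chats when the period is not rounded. For one-slot meetings with $P\ge 2m$, and without subtraction, we determined up to logarithms the tradeoff between storage and query cost for extremes, most of that tradeoff for totals, and the worst-case cost of large batches.

Several questions remain. Is the exponent $4$ in Theorem 4.2(a) optimal? Where between $5/2$ and $8/3$ is the exponent of the exact Hough transform? What changes when the number of cycles greatly exceeds the period? In that range Lemma B.1 no longer applies, and unrelated schedules may have more to share.

## APPENDIX

## A. PROOFS OF THEOREMS 4.1 AND 4.2

### A.1 Runs

PROOF OF THEOREM 4.1. There are at most $2PQ$ steps $\Delta$, each with at most $2T$ entries.

Fix a schedule and put $\delta=q\tau-\Delta$. Extended in both directions, the meetings with number congruent to $a$ modulo $q$ are

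$$n\Delta+\lceil\varphi+a\tau+n\delta\rceil,\qquad n\in\mathbb Z.$$

Since $|\delta|\le1/(Q+1)$, each value of the ceiling persists for more than $Q$ consecutive $n$. So each maximal run is longer than a strand. If it meets a strand, it does so in a prefix or a suffix. Every piece in step 4 is therefore an entry.

Suppose group $a$ has $N_a$ meetings on the timeline. It changes run at most $N_a/Q+1$ times. It changes block at most $T/(Q\Delta)\le m/(qQ)$ times. Summing over the $q$ groups gives at most $2q+2m/Q\le4m/Q$ pieces.

For $K$ schedules, take $Q=\lfloor\sqrt K/P\rfloor$. The cost is at most $4TPQ+4Km/Q\le12T\sqrt K$. □

For the rest of this appendix, put $\epsilon_0=s^2/m\le1$.

LEMMA A.1 (THIN LAYERS). *There is a table of size $O(T^2(\log m)/s)$ with the following property. Let $C$ be a convex subset of $[0,m]\times[0,T-1]$ on which $t-\ell(i)$ varies by at most $\epsilon_0$, for some schedule $\sigma$. If all lattice points of $C$ belong to $W(\sigma)$, then their slots form a disjoint union of $O(s)$ entries.*

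PROOF. Store all prefixes and suffixes of $(\Delta,B)$-strands, for $P\le\Delta\le2T/s$ and powers of two $B\le m$. Any run of slots with such a step is a disjoint union of at most two entries. Indeed, if it has at least two slots, take the least $B$ for which it lies in one block of length $2B\Delta$. It is then a suffix in the first half of that block together with a prefix in the second.

Apply Dirichlet's theorem with $Q=\lfloor m/s\rfloor$, so that $|q\tau-\Delta|<s/m$. On $C$, the quantity

$$qt-\Delta i=q\,(t-\ell(i))+q\varphi+(q\tau-\Delta)\,i$$

varies by at most $q\epsilon_0+s\le2s$. It is an integer at lattice points. These points therefore lie on at most $2s+1$ lines with primitive direction $(q,\Delta)$. By convexity, each line contributes one run of step $\Delta$. □

### A.2 Cores

PROOF OF THEOREM 4.2(a). Round $\varphi$ up to a multiple of $\epsilon_0/4$, and $\tau$ up to a multiple of $\epsilon_0/(4m)$. The resulting line $\ell'$ satisfies $0\le\ell'-\ell\le\epsilon_0/2$ on $[0,m]$. Its *core* is the set of slots of the lattice points in $[0,m]\times[0,T-1]$ with

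$$0\le t-\ell'(i)<1-\epsilon_0/2.$$

The core lies in $W(\sigma)$. There are $O(P^2m/\epsilon_0^2)=O(T^2m/s^4)$ cores, and we store them all.

What remains of $W(\sigma)$ lies in two disjoint convex regions, given by $\ell\le t<\ell'$ and by $\ell'+1-\epsilon_0/2\le t<\ell+1$. Lemma A.1 applies to each. □

### A.3 Bands

PROOF OF THEOREM 4.2(b). Lemma A.1 covers the meetings with lateness below $\epsilon_0$ or above $1-\epsilon_0$. Let $\epsilon$ run through $1/4,1/8,\dots$, ending with the first value that is at most $\epsilon_0$. There are $O(\log m)$ values. For each, we cover the meetings with lateness in $[\epsilon,2\epsilon]$ by $s$ entries. The range $[1-2\epsilon,1-\epsilon]$ is handled by the same construction reflected vertically.

Divide $[0,m]$ into $s$ cells of length $w=m/s$. Put $V=\min(s,\lfloor1/(2\sqrt\epsilon)\rfloor)\ge1$. Arrange the cells into $O(s/V)$ groups, each of at most $V$ consecutive cells. Consider parabolas

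$$p(x)=\frac{\epsilon}{2w^2}x^2+bx+a,\qquad b\in\frac{\epsilon}{w}\mathbb Z,\quad a\in\frac{\epsilon}{4}\mathbb Z.$$

A group and a parabola define a *band*. It consists of the slots $t$ for which some integer $i$ in the group satisfies $0\le t-p(i)\le2\epsilon$.

Fix a schedule and a cell. Write

$$p(x)-\ell(x)=\frac{\epsilon}{2w^2}(x-x^*)^2+c,\qquad x^*=\frac{(\tau-b)w^2}{\epsilon}.$$

The available values of $x^*$ are $w$ apart, so we can choose $b$ with $x^*$ in the cell. We then choose $a$ with $\epsilon/4\le c\le\epsilon/2$.

On the cell, $0<p-\ell\le\epsilon$. Hence the band contains all meetings of that cell with lateness in $[\epsilon,2\epsilon]$. On the whole group, $0<p-\ell\le\epsilon V^2\le1/4$. Hence every slot of the band has lateness in $(0,3/4]$, and the band lies in $W(\sigma)$.

It remains to count the bands that are chosen for some schedule. Fix a group, with left endpoint $x_0$. Since $b=\tau-\epsilon x^*/w^2$, there are at most $Pw/\epsilon+V+1=O(Pw/\epsilon)$ values of $b$. Given $b$, the period lies in an interval of length $\epsilon V/w$. So $\ell(x_0)$ lies in an interval of length at most $2P+\epsilon Vs\le3P$. As $0<p(x_0)-\ell(x_0)<1$, there are $O(P/\epsilon)$ values of $a$.

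The number of bands at this scale is therefore

$$O\left(\frac{P^2m}{V\epsilon^2}\right)=O\left(\frac{P^2m}{s\epsilon^2}+\frac{P^2m}{\epsilon^{3/2}}\right).$$

All scales satisfy $\epsilon\ge\epsilon_0/4$. Summing over them gives $O(T^2m/s^5+T^2\sqrt m/s^3)$. The last term is the geometric mean of $T^2m/s^5$ and $T^2/s$, so it is at most their sum. □

## B. PROOF OF THEOREM 5.1

We integrate over all schedules with respect to $d\sigma=d\tau\,d\varphi$. Their total area is $3P^2/2$. For a parameter $0<\epsilon\le1$, call a slot *punctual* for $\sigma$ if its lateness is less than $\epsilon$. Let $N(\sigma)$ be the number of punctual slots. For each slot and each period, the phases that make the slot punctual have measure $\epsilon$. Thus

$$\int N(\sigma)\,d\sigma=\epsilon TP=\epsilon mP^2.\tag{1}$$

For an entry $G$, let $k_G(\sigma)$ be its number of punctual slots if $G\subseteq W(\sigma)$, and zero otherwise. We will show that one entry can account for only a small part of (1).

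### B.1 The schedules that contain a given set

Fix a set $G$ of at least two slots that lies in some meeting set. Let $t_0=\min G$ and $D=\max G-t_0$.

LEMMA B.1 (RIGIDITY). *There are an integer $1\le J<m$ and distinct integers $j(t)\in[0,J]$ for $t\in G$, with $j(t_0)=0$ and $j(t_0+D)=J$, such that the following holds. Whenever $G\subseteq W(\sigma)$, there is an integer $1\le g<m$ for which the meeting number of each $t\in G$ exceeds that of $t_0$ by $g\,j(t)$.*

PROOF. For such a schedule, let $i(t)$ be the difference of the two meeting numbers, and put $S=i(t_0+D)$. Then $1\le S<m$. Also $SP\le S\tau<D+1$, so $SP\le D$. With $\theta=i(t)/S\in[0,1]$,

$$t-t_0-\theta D=e_\sigma(t)-(1-\theta)\,e_\sigma(t_0)-\theta\,e_\sigma(t_0+D)\in(-1,1).$$

If a second schedule gives $i'(t)$ and $S'$, it follows that

$$\left|\frac{i(t)}S-\frac{i'(t)}{S'}\right|<\frac2D\le\frac2{SP}\le\frac1{Sm}<\frac1{SS'}.$$

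The two fractions are therefore equal, so the fractions $i(t)/S$ depend only on $G$. Let $J$ be their least common denominator, and write them as $j(t)/J$. Then $J$ divides $S$, and we take $g=S/J$. □

When $G\subseteq W(\sigma)$, put $\lambda=g\tau$ and $\psi=t_0-e_\sigma(t_0)$. Then $\psi\equiv\varphi\pmod\tau$, and

$$e_\sigma(t)=t-\lambda j(t)-\psi\qquad(t\in G).\tag{2}$$

In particular, $|D-\lambda J|<1$. So $\lambda$ lies in an open interval $\Lambda$ of length $2/J$ that depends only on $G$. Define

$$h(\lambda)=\min_{t\in G}\,(t-\lambda j(t)).$$

By (2), the smallest lateness in $G$ is $h(\lambda)-\psi$.

LEMMA B.2 (CHANGE OF VARIABLES). *For every measurable $F\ge0$,*

$$\int_{k_G(\sigma)\ge1}F(\lambda)\,d\sigma\ \le\ 2\epsilon\int_\Lambda F(\lambda)\,d\lambda.$$

PROOF. Fix $g$ and $\tau$. If $G$ has a punctual slot, then $0\le h(g\tau)-\psi<\epsilon$. This confines $\varphi$ to a set of measure at most $\epsilon$. Now substitute $d\tau=d\lambda/g$ and sum over $g$. Each $\lambda$ receives weight $\sum1/g$, taken over the integers $\lambda/(2P)\le g\le\lambda/P$. If $g_0$ is the least of these, there are at most $g_0+1$ terms. The weight is thus at most $2$. □

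### B.2 Entries with two punctual slots

Let $H=\sum_{j\le m}1/j$ and $x_+=\max(x,0)$.

LEMMA B.3. *Every entry satisfies $\int(k_G-1)_+\,d\sigma\le8\epsilon^2H$.*

PROOF. We may assume that $G$ is as in §B.1, since otherwise the integrand vanishes. Compare the first punctual slot of $G$ with each of the others. By (2),

$$k_G-1\ \le\ F(\lambda):=\#\{1\le j\le J:\|j\lambda\|<\epsilon\}.$$

As $\lambda$ ranges over $\Lambda$, the number $j\lambda$ ranges over an interval of length at most $2$. So the condition $\|j\lambda\|<\epsilon$ holds on a subset of $\Lambda$ of measure at most $4\epsilon/j$. Sum over $j$ and apply Lemma B.2. □

Now take a table of size $M$ in which every meeting set is a union of at most $r$ entries. Then $N\le r+\sum_G(k_G-1)_+$ for every schedule. Single slots contribute nothing to the sum. Integrating and using (1),

$$\epsilon mP^2\le\tfrac32rP^2+8\epsilon^2HM.$$

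The choice $\epsilon=3r/m\le1$ gives

$$M\ge\frac{T^2}{48\,rH}.\tag{3}$$

### B.3 Entries with many punctual slots

If $r^2>m/72$, then $m/r^4=O(1/H)$, and (3) already proves the theorem. So assume otherwise, and now set $\epsilon=72r^2/m\le1$.

Call $G$ *rich* for $\sigma$ if $k_G(\sigma)>4r$ and the points $(i,t)$ of its punctual slots are not all collinear. Let $\kappa(\sigma)$ be the largest number of punctual slots of $\sigma$ whose points are collinear.

LEMMA B.4. $\int\kappa\,d\sigma\le50\,rP^2$.

PROOF. Suppose $\kappa\ge n+1$ with $n\ge1$. Let $(q,\Delta)$ be the primitive direction of the line, with $q\ge1$. The two extreme points differ by $n'(q,\Delta)$ for some $n'\ge n$. Hence $q\le m/n$ and $\|q\tau\|<\epsilon/n$.

The periods that admit such a $q$ have measure at most $2\epsilon mP/n^2=144r^2P/n^2$. The phases for each period have measure at most $2P$. Therefore

$$\int\kappa\,d\sigma\le2P^2\Big(1+\sum_{n\ge1}\min(1,144r^2/n^2)\Big)\le2P^2(1+24r)\le50\,rP^2.\qquad\square$$

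LEMMA B.5. *Every entry satisfies $\int_{G\text{ rich}}k_G\,d\sigma\le64\,\epsilon^4m/r$.*

PROOF. Again we may assume that $G$ is as in §B.1. For real $\lambda$, let $j_-$ and $j_+$ be the least and greatest values of $j(t)$ among the slots $t\in G$ with $t-\lambda j(t)<h(\lambda)+\epsilon$. Put $w(\lambda)=j_+-j_-$. Every punctual slot of $G$ is among these slots, because $\psi\le h(\lambda)$.

Suppose $G$ is rich. By Lemma B.1, the lattice points $(j(t),t)$ of its punctual slots are not all collinear. By Pick's theorem, their convex hull has area at least $k_G/2-1\ge k_G/4$. By (2), they lie in a parallelogram of area $\epsilon w(\lambda)$. Hence

$$k_G\le4\epsilon\,w(\lambda)\qquad\text{and}\qquad w(\lambda)>r/\epsilon.\tag{4}$$

We next show that $w$ is seldom this large. Put $u=4\epsilon^2/r$ and

$$R(\lambda)=2h(\lambda)-h(\lambda+u)-h(\lambda-u).$$

The function $h$ is concave and piecewise linear, and its slope falls from $0$ to $-J$. A corner where the slope drops by $d$ contributes to $R$ a triangle of area $du^2$. Thus $R\ge0$ and $\int_{\mathbb R}R=u^2J$.

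The definition of $j_\pm$ gives

$$h(\lambda+u)\le h(\lambda)+\epsilon-uj_+,\qquad h(\lambda-u)\le h(\lambda)+\epsilon+uj_-.$$

So $R\ge uw-2\epsilon$, which is at least $uw/2$ when $w>r/\epsilon$. It follows that

$$\int_{w>r/\epsilon}w(\lambda)\,d\lambda\le2uJ\le8\epsilon^2m/r.$$

By (4) and Lemma B.2, the integral in the statement is at most $2\epsilon\cdot4\epsilon\cdot8\epsilon^2m/r$. □

To finish, note that an entry used for $\sigma$ which is not rich covers at most $4r+\kappa$ punctual slots. Therefore

$$N\le4r^2+r\kappa+\sum_{G\text{ rich}}k_G.$$

Integrate, using (1) and Lemmas B.4 and B.5:

$$72r^2P^2\le6r^2P^2+50r^2P^2+64M\epsilon^4m/r.$$

This gives

$$M\ge\frac{r^3P^2}{4\epsilon^4m}=\frac{T^2m}{4\cdot72^4\,r^5}.$$

Together with (3), this proves Theorem 5.1. □

### B.4 Proof of Corollary 5.2

Only the upper bounds remain. If $r\ge8\sqrt m$, apply Theorem 4.1 with $Q=\lceil4m/r\rceil$.

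For smaller $r$, let $C$ be a large constant. For totals with $r\ge m^{1/3}$, apply Theorem 4.2(a) with $s=\lfloor r/C\rfloor$, and note that $m/r^4\le1/r$. For unions with $r\ge C\log m$, apply Theorem 4.2(b) with $s=\lfloor r/(C\log m)\rfloor$.

If $r<C\log m$, store every meeting set. To count these sets, observe that $W(\sigma)$ is constant on each face, of any dimension, of the arrangement of lines $\varphi+i\tau\in\mathbb Z$ with $0\le i<m$. Two of these lines cross only where $\tau$ is a fraction with denominator at most $m$. Such fractions divide $[P,2P]$ into $O(Pm^2)$ points and open intervals of length at most $1/m$. Over each of them, only $O(Pm)$ lines meet the region of schedules, and over an interval they do not cross. So there are $O(P^2m^3)=O(T^2m)$ meeting sets. □

## C. PROOFS OF THEOREMS 5.3 AND 5.4

In both proofs, we mark some slots in each meeting set. A set $G$ *serves* a schedule if it lies in the meeting set and contains at least two of its marked slots. We show that each schedule is served by many gates, and that each gate serves few schedules.

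LEMMA C.1. *In a circuit that computes a schedule with $z$ marked slots, at least $z-1$ gates serve that schedule.*

PROOF. Assume $z\ge2$. Consider the output gate and the gates it depends on, all of which lie in the meeting set. Suppose $c$ of them serve the schedule. Form a graph on these $c$ gates and the $z$ marked slots. Join each gate to each of its operands that serves the schedule. If an operand contains exactly one marked slot, join the gate to that slot.

The graph has at most $2c$ edges, and every vertex can be reached from the output. Hence $2c\ge c+z-1$. □

### C.1 A hard batch

PROOF OF THEOREM 5.3. Choose a prime $Q$ between $\sqrt K/P$ and $2\sqrt K/P$. Then $Q\le2\sqrt m\le m/8$. For each prime $\Delta$ between $QP$ and $2QP$, take the period $\tau=\Delta/Q$ with all $\Delta$ phases that are multiples of $1/Q$. By the prime number theorem, the number of schedules is $K'=\Theta(K/\log T)$. This is at most $K$ when $m$ is large.

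Mark the slots of lateness zero. For phase $v/Q$, these are the solutions of $Qt\equiv v\pmod\Delta$. So each schedule has $z\ge\lfloor m/(2Q)\rfloor$ marked slots, and $z-1\ge m/(4Q)$.

We claim that a set $G$ serves at most two schedules of the family. Use the notation of §B.1. If $G$ serves a schedule, then $Q\lambda=g\Delta$ is an integer. By (2), $j\lambda$ is also an integer for some $1\le j\le J$. There are two cases.

- If $J<Q$, then $j$ and $Q$ are coprime, so $\lambda$ is an integer. The open interval $\Lambda$ has length at most $2$, and contains at most two integers.
- If $J\ge Q$, then $\Lambda$ has length at most $2/Q$, and contains at most two multiples of $1/Q$.

So $\lambda$ has at most two possible values. Each determines $\Delta$ as the largest prime factor of $Q\lambda$, because $g<m<\Delta$. It also determines the phase, because a slot of lateness zero forces $\psi=h(\lambda)$. This proves the claim.

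By Lemma C.1, every circuit has at least $K'm/(8Q)=\Omega(T\sqrt K/\log T)$ gates. □

### C.2 The evenly spaced grid

PROOF OF THEOREM 5.4. We use the digital lines of Note 3. There are $P-m\ge P/2$ of them for each slope $b$. In row $i$, a line of slope $b$ has lateness

$$e(i,b)=(-ib/m)\bmod1,$$

whatever its intercept.

Put $L=m^{1/3}$, $\epsilon=1/L$ and $c=1/100$, so that $\epsilon m=L^2$. Call $x\in\{0,\dots,m-1\}$ *generic* if $\|qx/m\|\ge3\epsilon$ for all integers $1\le q\le cL$. On each line of slope $b$, mark the slot in row $i$ if $e(i,b)<\epsilon$ and both $i$ and $b$ are generic.

*There are many marked slots.* Each $q$ makes at most $6\epsilon m+\gcd(q,m)\le7\epsilon m$ values of $x$ non-generic. So at most $7cm$ values are non-generic. For each $b$, the number of rows with $e(i,b)<\epsilon$ lies between $\epsilon m$ and $\epsilon m+\gcd(b,m)$. Moreover,

$$\sum_{0\le b<m}\gcd(b,m)\le\sum_{d\mid m}d\cdot\frac md\le2m^{3/2}.$$

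Since $e(i,b)$ is symmetric in $i$ and $b$, the number of marked pairs $(i,b)$ is at least

$$\epsilon m^2-2\,(7c\,\epsilon m^2+2m^{3/2})\ \ge\ m^{5/3}/2$$

for large $m$. By Lemma C.1, there are $\Omega(Pm^{5/3})$ pairs consisting of a gate and a line that it serves. It therefore suffices to show that a set $G$ serves $O(m^{1/6})$ lines. The circuit then has $\Omega(Pm^{3/2})=\Omega(T\sqrt m)$ gates.

*Two lines served by $G$.* The lines served by $G$ have distinct slopes. For each, choose two marked slots of $G$, in rows $x<x'$, and record the point $(b,x)$. Since $b$ is generic and $\|(x'-x)b/m\|<\epsilon$, we have $x'-x>cL$.

Take two such lines, with intercepts $a,\tilde a$ and recorded points $(b,x),(\tilde b,\tilde x)$. Suppose $\beta=\tilde b-b>0$. Both lines contain $G$, so in every row $i$ that meets $G$,

$$\delta(i):=e(i,b)-e(i,\tilde b)=\tilde a-a+i\beta/m.$$

Since $|\delta|<1$ on these rows, $\beta S<2m$, where $S$ is the difference between the last and first rows of $G$. Hence all recorded points lie in an axis-parallel box of area at most $2m$.

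The marks give $\delta(x)<\epsilon$, $\delta(x')<\epsilon$ and $\delta(\tilde x)>-\epsilon$. Therefore

$$\beta(x-\tilde x)<\beta(x'-\tilde x)<2L^2.\tag{5}$$

Suppose now that $\beta|x-\tilde x|\le L^2$. Then $|\delta(x)-\delta(\tilde x)|\le\epsilon$, so $|\delta(x)|$ and $|\delta(\tilde x)|$ are both less than $2\epsilon$. The first bound gives $\|x\beta/m\|<2\epsilon$, and so $\beta>cL$, because $x$ is generic. The second gives $e(\tilde x,b)<3\epsilon$, and so $\|(x-\tilde x)b/m\|<3\epsilon$. Because $b$ is generic, either $x=\tilde x$ or $|x-\tilde x|>cL$.

We draw two conclusions, valid for any two lines served by $G$.

- If $x=\tilde x$, then $cL<\beta<2L/c$, where the upper bound uses (5). So only $O(1)$ lines record the same row.
- If $x\ne\tilde x$, then $\beta|x-\tilde x|>c^2L^2$.

*Counting the lines.* Keep one recorded point in each row, which loses only a constant factor. Order the points by slope. Suppose $n+1$ of them have monotone rows and lie in a box of area $A$. Let $\beta_1,\dots,\beta_n$ and $d_1,\dots,d_n$ be their successive gaps in slope and in row. By the second conclusion and the Cauchy–Schwarz inequality,

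$$ncL\le\sum_k\sqrt{\beta_kd_k}\le\sqrt A.$$

For an increasing sequence we can take $A=2m$, so its length is $O(m^{1/6})$. For a decreasing sequence, (5) applied to its endpoints allows $A=2L^2$, so its length is $O(1)$.

By the Erdős–Szekeres theorem, the length of a sequence of distinct numbers is at most the product of the lengths of its longest increasing and longest decreasing subsequences. Hence $G$ serves $O(m^{1/6})$ lines. □
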